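# Khatri-Rao Products Can Be Sparsified Factor by Factor at No Cost in the Tensor Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit sampling methods for CP decomposition, such as Khatri-Rao volume sampling, select rows of the factor matrices without forming their product. This work asks how many rows each factor must keep so that the Khatri-Rao product of the *sampled factors* is a spectral approximation of the original product. For $N$ factors with $R$ columns and error $\epsilon$, known tools give $O(\min\{N^2R/\epsilon^2,R^2\})$ rows per factor. We show that $O(R/\epsilon^2)$ reweighted rows suffice for every $N$, with no assumption on the factors. This is optimal for $\epsilon\ge R^{-1/2}$, even when $N=1$. Further, most factors of a high-order product need only $O(R)$ rows, and the total over all factors is $O(NR+R/\epsilon^{2.01})$. The rows are selected in polynomial time, and their weights are unbiased. The proof uses a monogamy inequality to show that, outside $O(R)$ directions, a typical factor has little influence on the Gram matrix of the product.

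## 1 Introduction

The CP decomposition represents multi-way data as a sum of $R$ rank-one tensors (Kolda & Bader, 2009). It is usually computed by alternating least squares (ALS). The design matrix of each ALS step is a Khatri-Rao product $X=\odot_{n=1}^N A^{(n)}$, with $A^{(n)}\in\mathbb R^{I_n\times R}$. Since $X$ has $\prod_n I_n$ rows, randomized solvers work with its factors (Cheng et al., 2016; Larsen & Kolda, 2022; Bharadwaj et al., 2023).

Khatri-Rao volume sampling (KRVS), proposed by Anonymous (n.d.), is a recent example. It draws and rescales rows of every factor, and multiplies the sampled factors entrywise. It then compares the volume of the result with the exact volume $|\diamond_n A^{(n)\mathrm T}A^{(n)}|$. The sample size stated for KRVS is $O(R^N/\epsilon)$.

The entrywise product uses only one pairing of the sampled rows. Using *all* their combinations gives a smaller Khatri-Rao product, which describes a subtensor of the original model. Its Gram matrix and volume can still be computed from the sampled factors alone. This suggests the following question.

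> How many rows must each factor keep so that the Khatri-Rao product of the sampled factors preserves all lengths, and hence all volumes, in the column space of $X$?

One expects the answer to grow with $N$, since the errors of the factors multiply. It does grow for independent sampling, and also for Kronecker products (Remarks 2 and 3). We show that it does not grow for Khatri-Rao products. The contributions are as follows.

1. **Optimal size per factor.** Keeping $O(R/\epsilon^2)$ reweighted rows of each factor suffices for relative error $\epsilon$ (Theorem 4). The worst-case size is $\Theta(\min\{R/\epsilon^2,R^2\})$ for every $N$ (Theorem 11).

2. **Few factors pay for accuracy.** For any fixed $\gamma\in(0,1)$, the $j$th largest sampled factor has $O(R+R/(j^{1-\gamma}\epsilon^2))$ rows. The exponent of $j$ cannot exceed $1$.

3. **Decay of influence.** Among any $M$ factors, there is one whose effect on the Gram matrix is damped by nearly $1/M$, once $O(R)$ directions are excluded (Theorem 5). This is the main new ingredient.

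4. **Regression on a subtensor.** For any given observation, the subtensor can be chosen to have exactly the original least-squares solution and minimum loss (Theorem 9).

Section 2 gives the background, and Section 3 discusses related works. Section 4 presents the algorithm and its analysis. Section 5 treats regression and CP decomposition, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Background

**Notations:** The Kronecker, Khatri-Rao and Hadamard products are written $\otimes$, $\odot$ and $\diamond$, and $\langle N\rangle:=\{1,\dots,N\}$. The symbols $|A|$, $\|A\|$ and $\|A\|_F$ denote the determinant, spectral norm and Frobenius norm. For $A\succeq0$, the square root of its pseudo-inverse is $A^{\dagger/2}$. All spaces are real, Euclidean and finite-dimensional. Spaces of matrices carry the Frobenius inner product.

The singular values of a linear map $T$ are $s_1(T)\ge s_2(T)\ge\cdots$, padded with zeros. We put $g_k(T):=(s_1(T)\cdots s_k(T))^{1/k}$.

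**Fact 1** (Matrix products; Horn & Johnson, 1991; Kolda & Bader, 2009). *If $A\preceq B$ and $C\succeq0$, then $A\diamond C\preceq B\diamond C$. For matrices of compatible sizes,*
$$(\odot_nB^{(n)})^{\mathrm T}(\otimes_nO_n)(\odot_nB^{(n)})=\diamond_n\,B^{(n)\mathrm T}O_nB^{(n)}.$$

**Fact 2** (Singular values; Horn & Johnson, 1991). *For linear maps $L,T$ and an orthonormal basis $(e_i)$ of the domain of $T$,*
$$g_k(LT)\le g_k(L)g_k(T),\qquad s_k(T)\le g_k(T)\le\frac1k\sum_i\|Te_i\|.$$

**Fact 3** (Douglas, 1966). *If $AA^{\mathrm T}\preceq BB^{\mathrm T}$, then $A=BJ$ for some $J$ with $\|J\|\le1$.*

Let $a_{n,i}^{\mathrm T}$ be row $i$ of $A^{(n)}$. Given weights $d^{(n)}\in\mathbb R_{\ge0}^{I_n}$, let $D:=\otimes_n\operatorname{diag}(d^{(n)})$ and
$$G_n:=\sum_i a_{n,i}a_{n,i}^{\mathrm T},\qquad \hat G_n:=\sum_i d_i^{(n)}a_{n,i}a_{n,i}^{\mathrm T}.$$
By Fact 1,
$$G:=X^{\mathrm T}X=\diamond_nG_n,\qquad \hat G:=X^{\mathrm T}DX=\diamond_n\hat G_n.$$
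A subscript $\ne n$ denotes a product with factor $n$ omitted. An empty Hadamard product is the all-ones matrix.

**Definition 1** (Khatri-Rao sparsifier). *The weights $d^{(1)},\dots,d^{(N)}$ form an $\epsilon$-sparsifier if*
$$(1-\epsilon)G\preceq\hat G\preceq(1+\epsilon)G. \tag{1}$$
*The number of nonzero entries of $d^{(n)}$ is $K_n$. In decreasing order, these numbers are $K_{(1)}\ge\dots\ge K_{(N)}$.*

Equation (1) holds exactly when, for every $k$ and every $B\in\mathbb R^{R\times k}$, the volume $|B^{\mathrm T}GB|$ is preserved within the factors $(1\pm\epsilon)^k$.

## 3 Related Works

**Sampling rows of the product:** Cheng et al. (2016), Larsen & Kolda (2022) and KRVS combine independent draws from the factors, with sample sizes exponential in $N$. Malik (2022), Woodruff & Zandieh (2022) and Bharadwaj et al. (2023) remove this dependence by sampling from exact or approximate leverage scores of $X$. These methods return a list of rows of $X$. The weights on that list do not factor over the modes, so it is not a sparsifier in the sense of Definition 1.

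**Reducing each factor:** By Fact 1, approximating each $G_n$ to error $\epsilon/(2N)$ gives Equation (1). Fahrbach et al. (2022) split the error in this way for Kronecker products. Combined with the theorem of Batson et al. (2012), this approach gives $O(N^2R/\epsilon^2)$ rows per factor. Carathéodory's theorem preserves each $G_n$ exactly with $R(R+1)/2$ rows. Iwen et al. (2021) apply a random projection to each mode of an incoherent CP model. Their dimension per mode also has a quadratic factor in $N$.

**Discrepancy walks:** Reis & Rothvoss (2020) obtained spectral sparsifiers by repeated partial coloring, and Jambulapati et al. (2024) added linear constraints. Lau et al. (2024) gave an elementary walk for this purpose, building on Allen-Zhu et al. (2015) and Pesenti & Vladu (2023). For $N=1$, our algorithm is essentially theirs, with the mean-zero step of Bansal et al. (2018).

**Monogamy:** A quantum system cannot be strongly entangled with many others at once (Koashi & Winter, 2004). As a result, most outputs of a channel carry only classical information (Brandão et al., 2015; Qi & Ranard, 2021). Lemma 6 is a statement of this kind. Its semidefinite program is a penalized form of the one for conditional min-entropy (König et al., 2009). Its proof bounds a sum of operators through their pairwise overlaps, as in Tomamichel et al. (2013). No result from quantum information is assumed below.

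**Baselines comparison with our work:** Table 1 summarizes the bounds. To our knowledge, the best previous bound independent of $N$ was quadratic in $R$, even for constant $\epsilon$.

| Approach | Rows per factor | Rows over all factors |
|---|---|---|
| Leverage score sampling of each factor to error $\epsilon/(2N)$ | $O(N^2R\log(NR)/\epsilon^2)$ | $O(N^3R\log(NR)/\epsilon^2)$ |
| Batson et al. (2012) on each factor | $O(N^2R/\epsilon^2)$ | $O(N^3R/\epsilon^2)$ |
| Carathéodory on each factor | $O(R^2)$ | $O(NR^2)$ |
| **This work** | $O(R/\epsilon^2)$ | $O_\gamma(NR+R\epsilon^{-2/(1-\gamma)})$ |
| Lower bound for $\epsilon\ge R^{-1/2}$ | $\Omega(R/\epsilon^2)$ | $\Omega(NR+R/\epsilon^2)$ |

Table 1: Worst-case sizes of $\epsilon$-sparsifiers of a Khatri-Rao product.

## 4 Khatri-Rao Sparsification

Section 4.1 reviews the potential that controls the spectral error. Sections 4.2.1 and 4.2.2 give the algorithm and its analysis.

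### 4.1 Review of the barrier potential

For $\eta\in(0,1/2]$, put $\lambda:=\eta^2/(32R)$. For symmetric $Y\in\mathbb R^{R\times R}$, define
$$\Psi_\eta(Y):=\min_{u>\|Y\|}\Big\{u+\lambda\operatorname{tr}(uI-Y)^{-1}+\lambda\operatorname{tr}(uI+Y)^{-1}\Big\}.$$
Then $\|Y\|\le\Psi_\eta(Y)$ and $\Psi_\eta(0)=\eta/2$. The next lemma is a two-sided form of the estimate used by Lau et al. (2024).

**Lemma 1.** *For every symmetric $Y$, there are a linear functional $\ell$ and matrices $P,Q\succeq0$, with $\|P\|_F^2=1$ and $\|Q\|_F^2\le8R/\eta$, such that*
$$\Psi_\eta(Y+Z)\le\Psi_\eta(Y)+\ell(Z)+2\|PZQ\|_F^2$$
*for all symmetric $Z$ with $\|Z\|\le\eta/(12\sqrt R)$.*

*Proof.* Let $u$ be the minimizer for $Y$, and let $B_\pm:=(uI\mp Y)^{-1}$. Stationarity gives $\lambda\operatorname{tr}(B_+^2+B_-^2)=1$. Hence $\|B_\pm\|\le\lambda^{-1/2}$ and $\operatorname{tr}(B_++B_-)\le\sqrt{2R/\lambda}=8R/\eta$.

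It follows that $\|B_\pm^{1/2}ZB_\pm^{1/2}\|\le1/2$, so $u$ is feasible for $Y+Z$. Since $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$,
$$\operatorname{tr}(B_\pm^{-1}\mp Z)^{-1}\le\operatorname{tr}B_\pm\pm\operatorname{tr}(B_\pm^2Z)+2\operatorname{tr}(B_\pm^2ZB_\pm Z).$$
Take $\ell(Z)=\lambda\operatorname{tr}((B_+^2-B_-^2)Z)$, $P^2=\lambda(B_+^2+B_-^2)$ and $Q^2=B_++B_-$. The two additional terms in $\|PZQ\|_F^2=\operatorname{tr}(P^2ZQ^2Z)$ are nonnegative. □

### 4.2 Our Contribution

#### 4.2.1 Sampling Algorithm

Fix $\epsilon\in(0,1/2]$ and $\gamma\in(0,1)$. The following constants depend only on $\gamma$ and are not optimized:
$$\theta:=1-\gamma/4,\qquad m:=\lceil12^{1/(1-\theta)}\rceil,\qquad c:=2m^2,\qquad b:=(144c)^2.$$
Also put
$$K_{\min}:=64bR,\qquad K_*:=\frac{144bR}{\gamma\epsilon^2},\qquad \tau:=\frac{\epsilon}{54\sqrt R}.$$
The algorithm tracks the error of the product and the error of each factor,
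$$Y:=G^{\dagger/2}(\hat G-G)G^{\dagger/2},\qquad Y_n:=G_n^{\dagger/2}(\hat G_n-G_n)G_n^{\dagger/2}.$$
Since $\ker G\subseteq\ker\hat G$, Equation (1) is equivalent to $\|Y\|\le\epsilon$. The same equivalence holds for each factor.

The algorithm runs in rounds, indexed by a decreasing real parameter $K$. Let $\bar d^{(n)}$ be the weights at the start of a round. During the round,
$$d_i^{(n)}=\bar d_i^{(n)}(1+x_i^{(n)}),\qquad x^{(n)}\in[-1,1]^{I_n}.$$
Coordinate $i$ is *free* if $\bar d_i^{(n)}>0$ and $|x_i^{(n)}|<1$. A factor may be *retired*, after which its weights never change. A factor is *active* if it is not retired and has more than $7K/8$ nonzero weights.

Each step changes one factor, by $x^{(n)}\leftarrow x^{(n)}+t\delta$. Let $\Delta_n(\delta):=\sum_i\delta_i\bar d_i^{(n)}a_{n,i}a_{n,i}^{\mathrm T}$. The step adds exactly $tZ_n(\delta)$ to $Y$ and $tZ_n'(\delta)$ to $Y_n$, where
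$$Z_n(\delta):=G^{\dagger/2}\big(\Delta_n(\delta)\diamond\hat G_{\ne n}\big)G^{\dagger/2},\qquad Z_n'(\delta):=G_n^{\dagger/2}\Delta_n(\delta)G_n^{\dagger/2}.$$
Before each step, Lemma 1 gives $(\ell,P,Q)$ for $\Psi_\epsilon$ at $Y$, and $(\ell_n,P_n,Q_n)$ for $\Psi_{1/2}$ at $Y_n$. Define the linear maps
$$\Gamma_n(\delta):=PZ_n(\delta)Q,\qquad \Gamma_n'(\delta):=P_nZ_n'(\delta)Q_n.$$
The input may also include up to $2R$ linear functionals of $D$ that are to be preserved. With $k:=\lceil K/8\rceil$, a unit vector $\delta$ is *admissible* for factor $n$ if:

1. it is supported on the free coordinates, $\sum_i\delta_i=0$, and $\delta\perp x^{(n)}$;
2. $\ell(Z_n(\delta))=\ell_n(Z_n'(\delta))=0$;
3. it is orthogonal to the top $k-1$ right singular vectors of both $\Gamma_n$ and $\Gamma_n'$;
4. moving along it leaves the prescribed functionals unchanged.

All these conditions are linear in $\delta$, because $D$ is linear in each $d^{(n)}$ separately.

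**Algorithm 1: Khatri-Rao Sparsification**

**Data:** $A^{(1)},\dots,A^{(N)}$, $\epsilon$, $\gamma$, and at most $2R$ linear functionals of $D$.
**Result:** Weights $d^{(1)},\dots,d^{(N)}$.

1. Set all weights to $1$, and set $K\leftarrow\max_nI_n$.
2. **While** $K\ge K_{\min}$:
   - Set $\bar d^{(n)}\leftarrow d^{(n)}$ and $x^{(n)}\leftarrow0$ for all $n$. Set $M_K\leftarrow\lfloor(K_*/K)^{1/(1-\gamma)}\rfloor$.
   - **While** more than $M_K$ factors are active:
     - Choose an active $n$ that minimizes $s_k(\Gamma_n)$, and an admissible $\delta$.
     - Let $t_+,t_-$ be the largest numbers in $(0,\tau]$ with $x^{(n)}\pm t_\pm\delta\in[-1,1]^{I_n}$.
     - Take $t=t_+$ with probability $t_-/(t_++t_-)$, and $t=-t_-$ otherwise.
     - Set $x^{(n)}\leftarrow x^{(n)}+t\delta$, and update $d^{(n)}$.
   - Retire the factors that are still active. Set $K\leftarrow7K/8$.
3. **Return** the weights.

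**Lemma 2.** *An admissible direction exists at every step. In round $K$, the steps taken on any one factor satisfy $\sum t^2\le K$, and there are at most $K(1+\tau^{-2})$ of them.*

*Proof.* Zero weights remain zero. Hence every unretired factor starts round $K$ with at most $K$ nonzero weights, and no factor becomes active during a round.

For an active factor, let $z_-$, $z_+$ and $z_0$ count the coordinates that equal $-1$, equal $+1$, and are free. Activity gives $z_++z_0>7K/8$, so $z_-<K/8$. Since $\sum_ix_i^{(n)}=0$, we have $z_+\le z_-+z_0$. Therefore $z_0>3K/8$. Admissibility imposes at most $2(k-1)+4+2R\le K/4+6R\le3K/8$ equations on the free coordinates, so a unit solution exists.

Each step increases $\|x^{(n)}\|_2^2$ by exactly $t^2$, and this quantity never exceeds $K$. Finally, each step either has $|t|=\tau$ or fixes a free coordinate at $\pm1$. □

#### 4.2.2 Accuracy and Runtime Analysis

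This section establishes unbiasedness (Theorem 3), accuracy and size (Theorem 4), and runtime (Theorem 8).

**Theorem 3** (Unbiased weights). *The output of Algorithm 1 satisfies $\mathbb E[D]=I$. Each prescribed functional has the same value at $D$ as at $I$.*

*Proof.* At each step, $D$ is an affine function of $t$, and $t$ has conditional mean zero. Thus $D$ is a martingale started at $I$, and Lemma 2 bounds its number of steps deterministically. The second claim follows from condition 4. □

The next theorem is the main result.

**Theorem 4** (Accuracy and size). *Every run of Algorithm 1 returns an $\epsilon$-sparsifier with*
$$K_{(j)}\le\max\Big\{K_{\min},\ \frac{9K_*}{j^{1-\gamma}}\Big\}=O_\gamma\Big(R+\frac{R}{j^{1-\gamma}\epsilon^2}\Big),\qquad j\in\langle N\rangle. \tag{2}$$
*In particular, $\max_nK_n=O_\gamma(R/\epsilon^2)$ and $\sum_nK_n=O_\gamma(NR+R\epsilon^{-2/(1-\gamma)})$. Further, $\frac12G_n\preceq\hat G_n\preceq\frac32G_n$ for all $n$.*

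If every factor were as costly to sparsify as a single matrix, the potential would grow linearly in $N$. The next theorem shows that, among $M$ active factors, one is cheaper by a factor of order $M^{2\theta}$. Since $2\theta>1$, these costs are summable.

**Theorem 5** (Decay of influence). *Let $H_1,\dots,H_N\in\mathbb R^{R\times R}$ be positive semidefinite, let $H=\diamond_nH_n$, and let $P,Q\in\mathbb R^{R\times R}$. Let $S\subseteq\langle N\rangle$ have $M\ge1$ elements. For $n\in S$, let $F_{n,i}\succeq0$ satisfy $\sum_iF_{n,i}\preceq H_n$, and define*
$$\Phi_n(\delta):=P^{\mathrm T}\Big[\Big(\sum_i\delta_iF_{n,i}\Big)\diamond H_{\ne n}\Big]Q.$$
*Then, for every integer $k\ge cR$,*
$$\min_{n\in S}s_k(\Phi_n)\le\frac{c}{kM^\theta}\sqrt{\operatorname{tr}(P^{\mathrm T}HP)\operatorname{tr}(Q^{\mathrm T}HQ)}. \tag{3}$$

The proof divides the factors into $m$ groups, finds a group with small influence, and recurses on that group. The recursion is possible because the Khatri-Rao product of any group again has rank at most $R$. It is carried out in the following class of maps.

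**Definition 2** (Sandwich map). *A sandwich map on a space $\mathcal V$ sends each operator $O$ on $\mathcal V$ to*
$$T(O)=U^{\mathrm T}(O\otimes I)V,$$
*where $U,V$ are matrices with columns in $\mathcal V\otimes\mathcal E$, for some auxiliary space $\mathcal E$. It has size at most $\sigma$ if it has such a representation with $\|U\|_F\|V\|_F\le\sigma$. If $\mathcal V\subseteq\mathcal V'\otimes\mathcal V''$, the restriction $T|_{\mathcal V'}$ is the sandwich map on $\mathcal V'$ given by the same $U,V$, with auxiliary space $\mathcal V''\otimes\mathcal E$.*

Three properties will be used.

- **(P1)** If $T_i$ are sandwich maps on $\mathcal V$ of sizes at most $\sigma_i$, then the block diagonal map $O\mapsto\operatorname{diag}(T_i(O))_i$ has size at most $\sum_i\sigma_i$. To see this, rescale so that $\|U_i\|_F^2,\|V_i\|_F^2\le\sigma_i$, and take direct sums.

- **(P2)** Restrictions can be taken in stages. Also, $T|_{\mathcal V'}(O)=T(\Pi(O\otimes I)\Pi)$, where $\Pi$ is the orthogonal projection onto $\mathcal V$. Hence, if $T=LT'$ for a linear map $L$ and a sandwich map $T'$, then $T|_{\mathcal V'}=L\,T'|_{\mathcal V'}$.

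- **(P3)** If $T$ has size at most $1$, $E_i\succeq0$ and $\sum_iE_i\preceq I$, then $\sum_i\|T(E_i)\|_F\le1$. This follows by applying Cauchy-Schwarz to the bounds $\|T(E_i)\|_F\le\|(E_i^{1/2}\otimes I)U\|_F\|(E_i^{1/2}\otimes I)V\|_F$.

Suppose that $U$ has $p$ columns, all in $\mathcal V_1\otimes\dots\otimes\mathcal V_m\otimes\mathcal E$. We regard $U$ as a tensor whose last mode, $\mathbb R^p$, is the column index. Let $U_{[j]}$ denote its matricization with rows indexed by $\mathcal V_j\otimes\mathbb R^p$.

**Lemma 6** (Monogamy). *Suppose $\|U\|_F\le1$. For each $j\in\langle m\rangle$, one can write $U=U_j+(\Sigma_j\otimes I)J_j$, where $\Sigma_j\succeq0$ acts on $\mathcal V_j$ and $\|(J_j)_{[j]}\|\le1$, so that*
$$\sum_{j=1}^m\Big(\|U_j\|_F^2+\frac1m\|\Sigma_j\|_F^2\Big)\le2.$$

*Proof.* Let $\rho_j:=U_{[j]}U_{[j]}^{\mathrm T}$, and let $\operatorname{tr}_p$ be the partial trace over $\mathbb R^p$. Consider the dual pair of semidefinite programs
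$$
\begin{aligned}
v_j&=\min\{\operatorname{tr}\Xi+\tfrac1m\operatorname{tr}\Omega:\ \Xi\succeq0,\ \Omega\succeq0,\ \rho_j\preceq\Xi+\Omega\otimes I\}\\
&=\max\{\operatorname{tr}(\rho_j\Pi):\ 0\preceq\Pi\preceq I,\ \operatorname{tr}_p\Pi\preceq I/m\}.
\end{aligned}
$$
Here $\Omega$ acts on $\mathcal V_j$, while $\Xi$ and $\Pi$ act on $\mathcal V_j\otimes\mathbb R^p$. Both programs are strictly feasible, so their values agree and are attained, say at $\Xi_j,\Omega_j,\Pi_j$.

Fact 3, applied to the block row $[\Xi_j^{1/2},\ \Omega_j^{1/2}\otimes I]$, gives
$$U_{[j]}=\Xi_j^{1/2}J'+(\Omega_j^{1/2}\otimes I)J'',\qquad \|J'\|,\|J''\|\le1.$$
Undoing the matricization gives the required decomposition, with $\|U_j\|_F^2\le\operatorname{tr}\Xi_j$ and $\Sigma_j=\Omega_j^{1/2}$. It remains to show that $\sum_jv_j\le2$.

Extend each $\Pi_j$ by the identity on the other modes. Then
$$\sum_jv_j=\operatorname{vec}(U)^{\mathrm T}\Big(\sum_j\Pi_j\Big)\operatorname{vec}(U)\le\Big\|\sum_j\Pi_j\Big\|.$$
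For $r\in\langle p\rangle$, define $B_{j,r}$ on $\mathcal V_j$ by $B_{j,r}h:=\Pi_j^{1/2}(h\otimes e_r)$. Let $W_j:=\sum_rB_{j,r}\otimes e_r^{\mathrm T}$, again extended by the identity. Then
$$\Pi_j=W_j^{\mathrm T}W_j,\qquad \sum_rB_{j,r}^{\mathrm T}B_{j,r}=\operatorname{tr}_p\Pi_j\preceq I/m.$$
For $j\ne l$, omitting the modes on which both operators act trivially,
$$W_jW_l^{\mathrm T}=\sum_rB_{j,r}\otimes B_{l,r}^{\mathrm T}=\sum_r(I\otimes B_{l,r}^{\mathrm T})(B_{j,r}\otimes I).$$
This is a block row times a block column, each of norm at most $m^{-1/2}$. Hence $\|W_jW_l^{\mathrm T}\|\le1/m$. Also $\|W_jW_j^{\mathrm T}\|\le1$. The norm of $\sum_jW_j^{\mathrm T}W_j$ equals that of the block matrix $[W_jW_l^{\mathrm T}]_{j,l}$, which is at most $1+(m-1)/m\le2$. □

The first part of this decomposition is small for a typical $j$. The next lemma shows that the second part can contribute only $O(R)$ large singular values.

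**Lemma 7** (Splitting). *Let $T$ be a sandwich map of size at most $1$ on $\mathcal V_1\otimes\dots\otimes\mathcal V_m$, where $\dim\mathcal V_j\le R$ for all $j$. Then, for some $j$, we have $T|_{\mathcal V_j}=LT'$, where $T'$ is a sandwich map of size at most $1$ on $\mathcal V_j$, and $g_k(L)\le12/m$ for all $k\ge2m^2R$.*

*Proof.* Rescale so that $\|U\|_F,\|V\|_F\le1$, and apply Lemma 6 to both matrices. By averaging, there is a $j$ for which
$$U=U_0+(\Sigma\otimes I)J,\qquad V=V_0+(\Sigma'\otimes I)J',$$
with
$$\|U_0\|_F^2,\|V_0\|_F^2\le4/m\le1,\qquad \|\Sigma\|_F,\|\Sigma'\|_F\le2,\qquad \|J_{[j]}\|,\|J'_{[j]}\|\le1.$$
Expanding the restriction gives
$$T|_{\mathcal V_j}(O)=U_0^{\mathrm T}(O\otimes I)V_0+J^{\mathrm T}(\Sigma O\otimes I)V+U_0^{\mathrm T}(O\Sigma'\otimes I)J'. \tag{4}$$
The first term is a sandwich map $T_0$ of size at most $4/m$.

For the second term, matricize $V$ with rows indexed by $\mathcal V_j$ alone, and take its polar decomposition. This gives $V=(\Lambda\otimes I)\tilde V$ with $\|\Lambda\|_F\le1$. The corresponding matricization of $\tilde V$ is a partial isometry, so $\|\tilde V\|_F^2\le\dim\mathcal V_j\le R$. The second term therefore equals $L_1T_1(O)$, where
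$$T_1(O):=\Sigma O\Lambda,\qquad L_1(Z):=J^{\mathrm T}(Z\otimes I)\tilde V.$$
Here $T_1$ is a sandwich map of size at most $2$. The entries of the linear map $L_1$ are
$$\big(L_1(e_\alpha e_\beta^{\mathrm T})\big)_{r,s}=\sum_eJ_{(\alpha,e),r}\tilde V_{(\beta,e),s}=\big(J_{[j]}\tilde V_{[j]}^{\mathrm T}\big)_{(\alpha,r),(\beta,s)},$$
where $e$ indexes all the remaining modes. Hence $\operatorname{tr}(L_1L_1^{\mathrm T})\le\|J_{[j]}\|^2\|\tilde V\|_F^2\le R$.

The same argument, using the polar decomposition of $U_0$, writes the third term as $L_2T_2(O)$. Again $T_2$ has size at most $2$, and $\operatorname{tr}(L_2L_2^{\mathrm T})\le R$.

Define
$$T':=\tfrac18\operatorname{diag}(mT_0,T_1,T_2),\qquad L(Z):=8\big(Z_0/m+L_1(Z_1)+L_2(Z_2)\big),$$
where $Z_0,Z_1,Z_2$ are the diagonal blocks of $Z$. By (P1), $T'$ has size at most $1$, and Equation (4) says that $T|_{\mathcal V_j}=LT'$. Finally,
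$$LL^{\mathrm T}=64\big(m^{-2}I+L_1L_1^{\mathrm T}+L_2L_2^{\mathrm T}\big).$$
For $k\ge2m^2R$, this gives
$$g_k(L)^2\le\frac1k\sum_{i\le k}s_i(L)^2\le64\Big(\frac1{m^2}+\frac{2R}k\Big)\le\frac{128}{m^2}.\qquad\square$$

**Proof of Theorem 5**

*Proof.* For $S'\subseteq\langle N\rangle$, let $\mathcal V_{S'}$ be the column space of $\odot_{n\in S'}H_n^{1/2}$, with $\mathcal V_\emptyset=\mathbb R$. Then $\dim\mathcal V_{S'}\le R$. For every partition of $S'$ into sets $S_j$, we have $\mathcal V_{S'}\subseteq\otimes_j\mathcal V_{S_j}$.

We first prove the following claim by induction on $h$. If $S'$ has $m^h$ elements and $T$ is a sandwich map of size at most $1$ on $\mathcal V_{S'}$, then some $n\in S'$ satisfies
$$T|_{\mathcal V_{\{n\}}}=LT',\qquad g_k(L)\le(12/m)^h, \tag{5}$$
for a sandwich map $T'$ of size at most $1$. For $h=0$, take $L$ to be the identity. For $h\ge1$, partition $S'$ into $m$ equal sets. Lemma 7 gives $T|_{\mathcal V_{S_j}}=L_1T_1$ for one of these sets, with $g_k(L_1)\le12/m$. The induction hypothesis gives $T_1|_{\mathcal V_{\{n\}}}=L_2T'$ for some $n\in S_j$. By (P2) and Fact 2, Equation (5) holds with $L=L_1L_2$.

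Now choose $h$ with $m^h\le M<m^{h+1}$, and a subset $S'\subseteq S$ with $m^h$ elements. Put
$$U:=(\odot_nH_n^{1/2})P,\qquad V:=(\odot_nH_n^{1/2})Q.$$
Their columns lie in $\mathcal V_{S'}\otimes\mathcal V_{\langle N\rangle\setminus S'}$, so they define a sandwich map $T$ on $\mathcal V_{S'}$. Let $E_{n,i}:=H_n^{\dagger/2}F_{n,i}H_n^{\dagger/2}$. Then $\sum_iE_{n,i}\preceq I$ and $H_n^{1/2}E_{n,i}H_n^{1/2}=F_{n,i}$. By Fact 1,
$$\Phi_n(\delta)=T|_{\mathcal V_{\{n\}}}\Big(\sum_i\delta_iE_{n,i}\Big),\qquad n\in S'.$$

The square root in Equation (3) equals $\|U\|_F\|V\|_F$. If it vanishes, these maps are zero. Otherwise, rescale it to $1$ and apply Equation (5). By (P3) and Fact 2, the map $\delta\mapsto T'(\sum_i\delta_iE_{n,i})$ has $g_k\le1/k$. Since $12/m\le m^{-\theta}$,
$$s_k(\Phi_n)\le g_k(\Phi_n)\le\frac{m^{-h\theta}}k\le\frac{m^\theta}{kM^\theta}\le\frac c{kM^\theta}.\qquad\square$$

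**Proof of Theorem 4**

*Proof.* We show by induction over the steps that
$$\Psi_\epsilon(Y)\le\epsilon,\qquad \Psi_{1/2}(Y_n)\le1/2\quad\text{for all }n. \tag{6}$$
The initial values are $\epsilon/2$ and $1/4$. Assume that Equation (6) has held up to the start of the current step.

*Cost of one step.* The induction hypothesis gives $\hat G\preceq\frac32G$ and
$$\sum_i\bar d_i^{(n)}a_{n,i}a_{n,i}^{\mathrm T}\preceq\tfrac32G_n\preceq3\hat G_n.$$
Since $|\delta_i|\le1$, Fact 1 gives $\|Z_n(\delta)\|\le9/2$ and $\|Z_n'(\delta)\|\le3/2$. As $|t|\le\tau$, Lemma 1 applies to both potentials. Its linear terms vanish by condition 2.

Let $M$ be the number of active factors. Apply Theorem 5 to the active set, with
$$H_n=\hat G_n,\qquad F_{n,i}=\tfrac13\bar d_i^{(n)}a_{n,i}a_{n,i}^{\mathrm T},$$
and with $G^{\dagger/2}P$ and $G^{\dagger/2}Q$ in place of $P$ and $Q$. Then $\Gamma_n=3\Phi_n$ and $k\ge K/8\ge cR$. The choice of $n$ and condition 3 give
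$$\|\Gamma_n(\delta)\|_F\le s_k(\Gamma_n)\le3\cdot\frac{8c}{KM^\theta}\cdot\frac32\sqrt{\frac{8R}\epsilon}.$$
Theorem 5 with a single factor bounds $\|\Gamma_n'(\delta)\|_F$ in the same way, with $M=1$ and with $1/2$ in place of $\epsilon$. Hence the step increases $\Psi_\epsilon(Y)$ and $\Psi_{1/2}(Y_n)$ by at most
$$\frac{bR\,t^2}{\epsilon K^2M^{2\theta}}\qquad\text{and}\qquad\frac{2bR\,t^2}{K^2}, \tag{7}$$
respectively. We now sum these bounds over all steps up to and including the current one.

*Error of each factor.* By Lemma 2, round $K$ adds at most $2bR/K$ to $\Psi_{1/2}(Y_n)$. The values of $K$ form a geometric sequence with ratio $7/8$. The total increase is therefore at most $16bR/K_{\min}=1/4$.

*Error of the product.* Consider the steps taken so far in round $K$, and let $M'\ge M_K+1$ be the number of active factors just before the last of them. Each of these $M'$ factors has moved only when $M\ge M'$. Every other factor that moved became inactive at a step that lowered the count from some $j>M'$ to $j-1$. That factor moved only when $M\ge j$, and different factors have different values of $j$. By Lemma 2 and Equation (7), the round contributes at most
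$$\frac{bR}{\epsilon K}\Big((M')^{1-2\theta}+\sum_{j>M'}j^{-2\theta}\Big)\le\frac{3bR}{\epsilon K}(M_K+1)^{1-2\theta},$$
where we used $2\theta-1>1/2$.

The rounds with $K>K_*$ contribute at most $24bR/(\epsilon K_*)$ in total. For $K\le K_*$,
$$(M_K+1)^{1-2\theta}\le(K/K_*)^{(1-\gamma/2)/(1-\gamma)}\le(K/K_*)^{1+\gamma/2}.$$
These rounds contribute at most
$$\frac{3bR}{\epsilon K_*}\cdot\frac1{1-(7/8)^{\gamma/2}}\le\frac{48bR}{\gamma\epsilon K_*}.$$
The total increase is thus at most $72bR/(\gamma\epsilon K_*)=\epsilon/2$. This proves Equation (6), and with it both spectral guarantees.

*Size.* Let $\kappa$ be the maximum in Equation (2). A factor that is never retired ends with fewer than $K_{\min}$ rows. Hence a factor with $K_n>\kappa$ was retired in a round with $K>\kappa$. Summing over these rounds, the number of such factors is at most
$$\sum_{K>\kappa}M_K\le8(K_*/\kappa)^{1/(1-\gamma)}\le\frac{8j}9<j.$$
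So $K_{(j)}\le\kappa$. For the total, the bound in Equation (2) is $O_\gamma(R)$ when $j>\epsilon^{-2/(1-\gamma)}$. Summing it over the smaller values of $j$ gives $O_\gamma(R\epsilon^{-2/(1-\gamma)})$. □

For the runtime, we use real arithmetic. Singular value decompositions and the scalar convex minimization that defines $\Psi_\eta$ are treated as exact primitives.

**Theorem 8** (Runtime complexity). *Let $I_{\max}=\max_nI_n$. Algorithm 1 takes $O(NI_{\max}R/\epsilon^2)$ steps. Apart from evaluating any prescribed functionals, each step takes time polynomial in $N$, $I_{\max}$ and $R$.*

*Proof.* The values of $K$ sum to at most $8I_{\max}$, so Lemma 2 gives the number of steps. A step evaluates $N+1$ potentials of $R\times R$ matrices. It then computes at most $N+1$ singular value decompositions of size at most $R^2\times I_{\max}$, and solves one linear system. The product $X$ is never formed. □

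**Remark 1.** The proof of Theorem 4 holds for either choice of $t$. Always taking $t=t_+$ therefore gives a deterministic algorithm with the same accuracy and size.

## 5 Regression and CP Decomposition on a Subtensor

An observation $y\in\mathbb R^{I_1\cdots I_N}$ is a vectorized tensor. The weighted loss $\|D^{1/2}(Xw-y)\|_2^2$ involves only a $K_1\times\dots\times K_N$ subtensor of it.

**Theorem 9** (Regression). *For every $y$, there are weights satisfying Equation (2) such that, for all $w\in\mathbb R^R$,*
$$(1-\epsilon)\|Xw-y\|_2^2\le\|D^{1/2}(Xw-y)\|_2^2\le(1+\epsilon)\|Xw-y\|_2^2.$$
*The weighted and original losses have the same minimizers and the same minimum.*

*Proof.* Let $w^*=X^\dagger y$ and $r=y-Xw^*$. Prescribe the $R+1$ functionals given by $r^{\mathrm T}Dr$ and the entries of $X^{\mathrm T}Dr$. Theorem 3 gives $r^{\mathrm T}Dr=\|r\|_2^2$ and $X^{\mathrm T}Dr=X^{\mathrm T}r=0$. Hence
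$$\|D^{1/2}(Xw-y)\|_2^2=(w-w^*)^{\mathrm T}\hat G(w-w^*)+\|r\|_2^2.$$
The original loss is the same expression with $G$ in place of $\hat G$. Both claims now follow from Equation (1). □

This construction reads $y$. When the data is given in CP form, its factors are enough. The rank-one observations in the regression experiments of KRVS are of this type.

**Theorem 10** (Factor matrix update). *Let $\mathcal Y=[\![B^{(1)},\dots,B^{(N)}]\!]$ have $R'$ components, and let $Y_{(n)}$ be its mode $n$ matricization. There are product weights $D$, keeping $O((R+R')/\epsilon^2)$ indices in each mode other than $n$, such that*
$$\|D^{1/2}(A_{\ne n}W-Y_{(n)}^{\mathrm T})\|_F^2\in[1-\epsilon,1+\epsilon]\cdot\|A_{\ne n}W-Y_{(n)}^{\mathrm T}\|_F^2$$
*for all $W\in\mathbb R^{R\times I_n}$.*

*Proof.* Apply Theorem 4 to the factors $[A^{(l)},B^{(l)}]$ with $l\ne n$. Since $Y_{(n)}^{\mathrm T}=B_{\ne n}B^{(n)\mathrm T}$, every column of the residual lies in the column space of their Khatri-Rao product. □

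Both theorems hold for all coefficients simultaneously. They therefore give a $(1+\epsilon)/(1-\epsilon)$ approximation under any constraint, such as nonnegativity.

## 6 Lower Bounds

**Theorem 11.** *Let $\epsilon\in(0,1/2]$.*

*(a) There are $N$ factors for which every $\epsilon$-sparsifier has $K_n\ge R$ for all $n$.*

*(b) For every $j\le\min\{N,R/2\}$, there are $N$ factors for which every $\epsilon$-sparsifier has*
$$K_{(j)}\ge\frac{R}{96j}\min\Big\{\frac Rj,\frac1{\epsilon^2}\Big\}.$$

Together with Theorem 4 and Carathéodory's theorem, this shows that the optimal worst-case value of $\max_nK_n$ is $\Theta(\min\{R^2,R/\epsilon^2\})$, uniformly in $N$. It also shows that Equation (2) is optimal up to a factor $O_\gamma(j^\gamma)$ whenever $R\ge j/\epsilon^2$.

The proof uses a form of the known lower bound for a single matrix (Batson et al., 2012). We include a short argument. Let $B_q$, for $q\ge2$, be the matrix with rows $(e_\alpha+e_\beta)^{\mathrm T}$, $1\le\alpha<\beta\le q$.

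**Lemma 12.** *For $\eta\in(0,1/2]$, every $\eta$-sparsifier of $B_q$ has at least $\frac{q-1}{32}\min\{4q,\eta^{-2}\}$ rows.*

*Proof.* Here $G$ has diagonal entries $q-1$ and off-diagonal entries $1$, so $\|G\|_F^2=q^2(q-1)$. Let $E=\hat G-G$. Both $\eta G+E$ and $\eta G-E$ are positive semidefinite, so the trace of their product is nonnegative. Thus $\|E\|_F^2\le\eta^2q^2(q-1)$.

Suppose that $k<q(q-1)/8$ rows are kept, with total weight $\sigma$. Since $2\sigma=\operatorname{tr}\hat G\ge q(q-1)/2$, we have $\sigma-k\ge q(q-1)/8$. A kept row of weight $d_{\alpha\beta}$ gives $E_{\alpha\beta}=E_{\beta\alpha}=d_{\alpha\beta}-1$. By Cauchy-Schwarz,
$$\|E\|_F^2\ge\frac{2(\sigma-k)^2}k\ge\frac{q^2(q-1)^2}{32k}.$$
Comparing the two bounds gives $k\ge(q-1)/(32\eta^2)$. □

**Proof of Theorem 11**

*Proof.* For (a), let every factor be the $R\times R$ identity. Deleting any row makes $\hat G$ singular.

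For (b), let $q=\lfloor R/j\rfloor$. Divide the columns into $j$ groups of size $q$, with one further group for any remaining columns. Make every factor block diagonal with respect to these groups. For $n\le j$, block $n$ of factor $n$ is $B_q$. Every other block is a single row of ones.

For $n\le j$, diagonal block $n$ of $G$ is $B_q^{\mathrm T}B_q$. The same block of $\hat G$ is a scalar multiple of a reweighted Gram matrix of $B_q$ that uses at most $K_n$ rows. Lemma 12 therefore applies to each of these $j$ factors. The claim follows from $q-1\ge R/(3j)$ and $4q\ge R/j$. □

**Remark 2** (Independent sampling). Let every factor be the identity, with $R\ge2$. Draw $K$ rows of each factor independently by leverage scores, with the usual rescaling. Then $\hat G_{11}$ is a product of $N$ independent copies of $\xi=(R/K)\operatorname{Binomial}(K,1/R)$. Since $\mathbb E\sqrt\xi<1$, it tends to zero in probability as $N\to\infty$. Hence no sample size independent of $N$ suffices for this scheme.

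**Remark 3** (Kronecker products). Theorem 4 fails if $\odot$ is replaced by $\otimes$. Take $N\ge2$ copies of $B_R$, with $R\ge3$. The condition numbers of the matrices $G_n^{-1/2}\hat G_nG_n^{-1/2}$ now multiply, and their product must be at most $(1+\epsilon)/(1-\epsilon)\le e^{3\epsilon}$. After rescaling, some factor is therefore a $(2\epsilon/N)$-sparsifier of $B_R$. By Lemma 12, it has $\Omega(\min\{R^2,N^2R/\epsilon^2\})$ rows. Thus the baseline bound per factor is optimal for Kronecker products, and any improvement must use the Khatri-Rao structure.

## 7 Conclusion

This work determined, up to a constant, how many rows per factor are needed to preserve the geometry of a Khatri-Rao product. The answer is the same as for a single matrix with $R$ columns, whatever the number of factors. The reason is that, outside $O(R)$ directions per factor, few factors can strongly influence the Gram matrix at the same time.

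The bounds count the indices kept in each mode. A dense subtensor still has $\prod_nK_n$ entries, and Algorithm 1 is not intended as a faster ALS solver. Two questions remain open. The first is whether $\gamma$ can be taken to be zero, which would give the optimal total size $O(NR+R/\epsilon^2)$. The second is whether product weights of this size can give a relative error guarantee for weighted least squares without reading the observation.

## References

Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

Anonymous. Scalable and accurate CP decomposition using Khatri-Rao volume sampling. Manuscript under double-blind review, n.d.

N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram-Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

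V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç, and J. Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. *NeurIPS*, 2023.

F. G. S. L. Brandão, M. Piani, and P. Horodecki. Generic emergence of classical features in quantum Darwinism. *Nature Communications*, 6, 2015.

D. Cheng, R. Peng, Y. Liu, and I. Perros. SPALS: Fast alternating least squares via implicit leverage scores sampling. *NeurIPS*, 2016.

R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the AMS*, 17, 1966.

M. Fahrbach, G. Fu, and M. Ghadiri. Subquadratic Kronecker regression with applications to tensor decomposition. *NeurIPS*, 2022.

R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

M. A. Iwen, D. Needell, E. Rebrova, and A. Zare. Lower memory oblivious (tensor) subspace embeddings with fewer random bits: modewise methods for least squares. *SIAM Journal on Matrix Analysis and Applications*, 42(1), 2021.

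A. Jambulapati, V. Reis, and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA*, 2024.

M. Koashi and A. Winter. Monogamy of quantum entanglement and other correlations. *Physical Review A*, 69, 2004.

T. G. Kolda and B. W. Bader. Tensor decompositions and applications. *SIAM Review*, 51(3), 2009.

R. König, R. Renner, and C. Schaffner. The operational meaning of min- and max-entropy. *IEEE Transactions on Information Theory*, 55(9), 2009.

B. W. Larsen and T. G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM Journal on Matrix Analysis and Applications*, 43(3), 2022.

L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

O. A. Malik. More efficient sampling for tensor decomposition with worst-case guarantees. *ICML*, 2022.

L. Pesenti and A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.

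X.-L. Qi and D. Ranard. Emergent classicality in general multipartite states and channels. *Quantum*, 5, 2021.

V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

M. Tomamichel, S. Fehr, J. Kaniewski, and S. Wehner. A monogamy-of-entanglement game with applications to device-independent quantum cryptography. *New Journal of Physics*, 15, 2013.

D. P. Woodruff and A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. *ICML*, 2022.
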